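# Symmetry Discovery without a Gap: Exact Lie Subgroups from Noisy Quantum Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning model can impose a continuous symmetry only if that symmetry is an exact group, whereas measurements give noisy values of individual discrepancies. We show how to pass from the second to the first in polynomial time. Let a compact connected group $G\le U(N)$ act orthogonally on a Hilbert space, and suppose that $\|gv-v\|$ is Lipschitz in $g$ and can be estimated to inverse-polynomial accuracy. Our algorithm returns an exact closed connected subgroup, every element of which fixes $v$ to within $\varepsilon$. Up to conjugation by an element within $\varepsilon$ of the identity, this one subgroup contains every connected group that fixes $v$ to within a polynomially smaller tolerance. No dictionary, spectral gap, or bound on the charges of the hidden group is assumed, and the cost is independent of the dimension of the Hilbert space. In particular, polynomially many single-qubit measurements reveal the continuous local-unitary symmetry group of any pure $n$-qubit state. The theorem also covers local probes, thermal states, and supervised tasks. Its analogue for discrete symmetries is false in the same access model.

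## 1. Introduction

An equivariant model applies every element of its symmetry group, so a symmetry inferred from data must be valid far from the identity. Chen [1] developed a finite-measurement theory of this inference for quantum learning. It recovers symmetries from a finite dictionary when their discrepancies have a gap, and it approximates the space of infinitesimal symmetries when a covariance matrix has a spectral gap. That paper leaves open how to turn the noisy infinitesimal estimate into a group whose finite action is certified.

There are three obstacles. An estimated subspace need not be a Lie algebra. A small error in a correct generator can make its one-parameter group dense in a much larger torus. Finally, the spectral gap can be exponentially small, so that a direction with almost no infinitesimal effect still moves the state substantially at long times. Section 7 exhibits the last two obstacles in an elementary example.

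We remove all three, for every compact connected candidate group. The algorithm uses only noisy values of the discrepancy $\|gv-v\|^2$ at elements $g$ of its choice. It outputs an exact group that nearly fixes $v$ and that contains a near-identity conjugate of every connected approximate symmetry group. Even the existence of such a largest group, with polynomial losses, appears to be new. When it is well separated from groups of higher dimension, the connected stabilizer is recovered exactly up to a small conjugation, although its integer charges may be exponentially large.

The proof has two stages. First, we run the gradient flow of the nuclear norm of $X\mapsto Xv$. This flow can be simulated by a random walk on $G$, and we show that it dissipates Lie brackets. At most times, the noncommutative part of the approximate symmetry has become an exact semisimple group. Second, we find the remaining torus through a decreasing chain of centralizers. The chain is arranged so that errors add from one round to the next instead of multiplying. Lattice reduction then gives the integer charges.

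### Related work

Null-space methods estimate infinitesimal symmetries of data, networks, and quantum systems [1, 2, 3, 4]. Ennes and Tinarrage fit representations of a prescribed compact group to point clouds [5]. Soleymani, Tahmasebi, Jaillet, and Jegelka give polynomial-time discovery for subgroups of bounded index in a finite group [6].

The state hidden subgroup problem [7] asks for the symmetry group of a state given by copies. Efficient algorithms are known for finite abelian groups [8], for normal subgroups of finite groups with an efficient Fourier transform [9], and for certain nilpotent groups [10]. These algorithms assume a gap between symmetries and non-symmetries. Our result treats connected subgroups, normal or not, of compact Lie groups of growing dimension, without such a promise.

Several ingredients are borrowed. Otto, Zolman, Kutz, and Brunton proposed the nuclear norm of the Lie derivative as a symmetry-promoting penalty [11]. Widening a distribution of transformations while preserving invariance is the idea of Augerino [12], and our Gaussian updates resemble natural evolution strategies [13]. Lemma 3.2 uses Henrici's departure-from-normality inequality [14]. Lemmas 3.3 and 3.4 are quantitative forms of classical rigidity arguments [15, 16]. The new steps are the dissipation inequality of Proposition 4.1, the centralizer chain of Proposition 5.4, and the theorem they yield.

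## 2. Setting and the recovery theorem

Let $G\le U(N)$ be closed and connected. It is specified by a basis $E_1,\dots,E_K$ of its Lie algebra $\mathfrak g$, orthonormal for the Frobenius norm $|\cdot|$. Write
$$d(g)=\min\{|X|:X\in\mathfrak g,\ e^X=g\}$$
for the distance to the identity in the bi-invariant metric.

After diagonalization, the Lie algebra of a maximal torus is a subspace of $\mathbb R^N$. Let $b\ge1$ be such that this subspace is cut out by integer equations with coefficients at most $2^b$ in absolute value. For products of classical groups in their defining representations, $b=1$. This parameter concerns the known group $G$, not the hidden subgroup.

Let $G$ act continuously and orthogonally on a real Hilbert space $V$. For $w\in V$ and $H\le G$, put
$$\ell_w(g)=\|gw-w\|,\qquad \ell_w(H)=\sup_{h\in H}\ell_w(h).$$
The function $\ell_w$ is subadditive and invariant under inversion. For closed $H$, the Haar projection $\Pi_H$ onto the fixed space $V^H$ satisfies $\|w-\Pi_Hw\|\le\ell_w(H)\le2\|w-\Pi_Hw\|$.

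The unknown vector $v$ satisfies $\|v\|\le1$ and $\ell_v(e^X)\le\Lambda|X|$ for a known $\Lambda\ge1$. A *$\delta$-oracle* returns $\ell_v(g)^2$ with additive error at most $\delta$. The errors may be adversarial.

**Theorem 2.1 (Gap-free recovery of connected symmetry).** There are an absolute constant $c$ and a randomized classical algorithm with the following property. Let $0<\varepsilon<1$ and $\delta=(\varepsilon/(2N\Lambda b))^c$. Given a $\delta$-oracle, the algorithm runs in time $\mathrm{poly}(N\Lambda b/\varepsilon)$. With probability at least $1-\varepsilon$, it outputs a closed connected subgroup $\widehat H\le G$ such that

(a) $\ell_v(\widehat H)\le\varepsilon$;

(b) for every connected subgroup $H\le G$ with $\ell_v(H)\le\delta$, there is $a\in G$ with $d(a)\le\varepsilon$ and $aHa^{-1}\le\widehat H$.

The output has the form $\widehat H=ST_0$, where $S$ is semisimple and $T_0$ is a torus commuting with $S$. It consists of a basis of the Lie algebra of $S$, a unitary diagonalizing $T_0$, and exact integer equations for $T_0$. The first two can be computed to any number of bits, in time polynomial in that number.

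The conjugation in (b) is necessary. A unit vector in $\mathbb R^3$ is nearly fixed by the rotations about any nearby axis, and two such circles generate $SO(3)$.

**Corollary 2.2 (Exact recovery).** Let $H_v$ be the identity component of the stabilizer of $v$. If every closed connected $H$ with $\dim H>\dim H_v$ has $\ell_v(H)>\varepsilon$, then a successful run returns $\widehat H=aH_va^{-1}$ with $d(a)\le\varepsilon$.

*Proof.* Part (b) gives an inclusion, and part (a) forces equal dimensions. ∎

**Conventions.** Let $p\ge N\Lambda b/\varepsilon$ be an integer exceeding a large absolute constant. We write $x\lesssim y$ if $x\le p^{c'}y$ for an absolute $c'$, and $O_*(y)$ for a quantity of norm $\lesssim y$. Thus $x\gtrsim1$ means that $x$ is at least an inverse polynomial in $p$.

The small parameter is $\lambda=p^{-C_0}$. None of the exponents $c'$ depends on $C_0$. We choose $C_0$ so large that each of the finitely many bounds of the form $x\lesssim\lambda^{1/2}y$ below implies $x\le y/p$. We then take $p$ large enough that $\log(1/\lambda)\le p$. The accuracy $\delta$ is at most a sufficiently high fixed power of $\lambda$.

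Sampling steps are repeated so that all of them succeed with probability at least $1-1/(2p)$, and we condition on this event. Numerical precision is discussed at the end of Section 5. Lie algebras are denoted by the corresponding Fraktur letters, and $P_{\mathfrak m}$ is the orthogonal projector onto a subspace $\mathfrak m$.

## 3. Averaging and rigidity estimates

### 3.1 Averaged vectors

Call $w=\mathbb E\,g_1v$ an *averaged vector* if $g_1\in G$ can be sampled in polynomial time. For an independent copy $g_2$,
$$\ell_w(g)^2=\mathbb E\bigl[\ell_v(g_1^{-1}gg_2)^2-\ell_v(g_1^{-1}g_2)^2\bigr].$$
Sampling therefore gives a $3\delta$-oracle for $w$. Polarization gives the inner products $\langle gw-w,g'w-w\rangle$.

**Lemma 3.1 (Bounded generators).** There is a vector $v'$ within $2^{-p}$ of an averaged vector such that $\|v'\|\le1$, $\|v'-v\|\le\varepsilon/8$, and $\ell_{v'}\le\ell_v$. It lies in a finite-dimensional subrepresentation on which $\|Xw\|\le\pi p^8|X|\|w\|$.

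*Proof.* Let $\nu$ be the law of $e^X$, where $X$ is a centered Gaussian in $\mathfrak g$ with covariance $p^{-10}I$. This measure is symmetric and invariant under conjugation. It therefore acts on each isotypic component by a real scalar $\widehat\nu\in[-1,1]$.

Let $|Y|\le p^{-8}$. For $|X|\le2p^{-3}$, the map $X\mapsto\log(e^Ye^X)$ and its derivative differ from the identity by $O(|Y|)$, by the Baker–Campbell–Hausdorff formula. It changes the Gaussian density there by a factor $1+O(1/p)$. Since $\Pr(|X|>p^{-3})\le p^{-2}$, the measures $e^Y\nu$ and $\nu$ differ by $O(1/p)$ in total variation. Hence $|\widehat\nu|\,\|e^Y-1\|_{\mathrm{op}}\le1$ on each component.

If the stated generator bound fails on a component, some such $e^Y$ has eigenvalue $-1$ there, and so $|\widehat\nu|\le1/2$. Let $v'$ be the projection of $\nu^{*p}v$ onto the remaining components, of which there are finitely many. The map $v\mapsto v'$ is an equivariant contraction, and $\|\nu^{*p}v-v\|\le p\cdot\Lambda Np^{-5}\le\varepsilon p^{-3}$. ∎

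We replace $v$ by $v'$ and $V$ by this subrepresentation. It now suffices to prove (a) with $3\varepsilon/4$ in place of $\varepsilon$. We have $E_aw=(e^{sE_a}w-w)/s+O_*(s)$. For any averaged vector $w$, we can thus estimate the Gram matrix of $gw-w,E_1w,\dots,E_Kw$ to any fixed power of $\lambda$, provided $\delta$ is small enough.

### 3.2 Rigidity

**Lemma 3.2 (Lengths of roots).** Let $X,Y\in\mathfrak u(N)$ be orthonormal, with $[Z,X+iY]=i\omega(X+iY)$ for some $Z\in\mathfrak u(N)$ and real $\omega\ne0$. Then $|[X,Y]|\ge N^{-3/2}$.

Consequently, every root of a subalgebra of $\mathfrak u(N)$ has length at least $N^{-3/2}$. If $Z_a$ is an orthonormal basis of a semisimple subalgebra, its Casimir operator $\Omega=-\sum_aZ_a^2$ is at least $N^{-3}/4$ on every nontrivial irreducible representation.

*Proof.* The matrix $A=X+iY$ is nilpotent, so it is strictly upper triangular in some orthonormal basis. For $D=\mathrm{diag}(1,\dots,N)$,
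$$\mathrm{Tr}\bigl(D[A^\dagger,A]\bigr)=\sum_{j<k}(k-j)|A_{jk}|^2\ge|A|^2=2.$$
Now use $[A,A^\dagger]=2i[X,Y]$ and $|D|\le N^{3/2}$.

If $A$ is a root vector for $\alpha$, then $|[X,Y]|=|\alpha|$. A nonzero highest weight has a nonzero integer pairing with some coroot, so its length is at least $|\alpha|/2$ for the corresponding root. The Casimir eigenvalue is at least the square of that length. ∎

**Lemma 3.3 (Local conjugacy).** Let a closed connected $L\le G$ act orthogonally on a Euclidean space, with unit generators of norm $\lesssim1$. Let $\|x\|\lesssim1$, and suppose that $\|Yx\|\gtrsim|Y|$ for all $Y\in\mathfrak l$ orthogonal to the stabilizer algebra $\mathfrak l_x$. Let $H\le L$ be closed and connected, with $\ell_x(H)\le\xi$ and $0<\xi\lesssim\lambda$. Then $e^{-Y}He^{Y}$ fixes $x$ for some $Y\in\mathfrak l$ with $|Y|\lesssim\xi$.

*Proof.* Put $x^\circ=\Pi_Hx$. Minimize $\|e^Yx-x^\circ\|$ over $Y\perp\mathfrak l_x$ with $|Y|\le p^{c'}\xi$. Since $e^Yx=x+Yx+O_*(|Y|^2)$, for suitable $c'$ the boundary values exceed $\xi$. There is thus an interior minimizer $y=e^Yx$, and $n=y-x^\circ$ has norm at most $\xi$. On this ball $Y\mapsto e^Yx$ is an immersion with the same dimension as the orbit, so $n\perp\mathfrak ly$.

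For $Z\in\mathfrak h$ we have $Zy=Zn$. Write $Z=Z_0+Z_1$ with $Z_0\in\mathfrak l_y$ and $Z_1\perp\mathfrak l_y$. The operator $Z_0$ preserves $\mathfrak ly$ and hence its orthogonal complement. Therefore
$$\|Zy\|^2=\langle Zy,Z_1n\rangle\lesssim\xi|Z_1|\,\|Zy\|\lesssim\xi\|Zy\|^2.$$
This forces $Zy=0$, so $H$ fixes $y$. ∎

**Lemma 3.4 (Refining a semisimple subalgebra).** Let $\mathfrak s\le\mathfrak g$ be semisimple. Suppose we are given $\zeta\lesssim\lambda$ and a projector within $\zeta$ of $P_{\mathfrak s}$. Then we can compute $\mathrm{Ad}_a\mathfrak s$ to any precision in polynomial time, for some fixed $a$ with $d(a)\lesssim\zeta$.

*Proof.* For a projector $P$, define the defect $\mathcal B(P)(X,Y)=(1-P)[PX,PY]$. Its derivative at $P_{\mathfrak s}$ in the direction $\phi:\mathfrak s\to\mathfrak s^\perp$ is
$$\partial\phi(X,Y)=[\phi X,Y]+[X,\phi Y]-\phi[X,Y],\qquad X,Y\in\mathfrak s.$$

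On the trivial $\mathfrak s$-summand of $\mathfrak s^\perp$ this equals $-\phi[X,Y]$. Lemma 3.2 then bounds that component of $\phi$ by $O_*(\|\partial\phi\|)$. On the remaining summand, invariance of $\sum_aZ_a\otimes Z_a$ gives
$$\sum_a[Z_a,\partial\phi(Z_a,Y)]=-\Omega\,\phi Y-\Bigl[Y,\sum_a[Z_a,\phi Z_a]\Bigr].$$
Inverting $\Omega$ shows that $\phi=[W,\cdot\,]+O_*(\|\partial\phi\|)$ for some $W$ with $|W|\lesssim\|\phi\|$. Hence a projector $P$ within $\zeta$ of $P_{\mathfrak s}$ is within $O_*(\|\mathcal B(P)\|+\zeta^2)$ of a conjugate of $P_{\mathfrak s}$ by an element of size $\lesssim\zeta$.

Now move $P$ by the tangent vector $\psi$ that minimizes $\|\mathcal B(P)+D\mathcal B_P\psi\|^2+\zeta^2\|\psi\|^2$. The direction towards $P_{\mathfrak s}$ has value $\lesssim\zeta^4$. So $\|\psi\|\lesssim\zeta$, and the new defect is $\lesssim\zeta^2$. The new projector is thus within $O_*(\zeta^2)$ of a conjugate of $P_{\mathfrak s}$. Iteration converges quadratically, with total conjugation $\lesssim\zeta$. ∎

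## 4. Semisimple discovery through a singular-value flow

### 4.1 Dissipation of brackets

For $u\in V$, let $A_u:\mathfrak g\to V$ be the map $X\mapsto Xu$. Put $M_u=A_u^{\mathsf T}A_u$ and $\mathcal N(u)=\operatorname{Tr}M_u^{1/2}$. The function $\mathcal N$ is convex and $G$-invariant.

Choose an orthonormal eigenbasis $X_i$ of $M_u$, and set $s_i=\|X_iu\|$. Write $f(X,Y,Z)=\langle[X,Y],Z\rangle$, which is alternating, and $f_{ijk}=f(X_i,X_j,X_k)$. Define
$$\mathcal C(u)=\sum_{0<\max(s_i,s_j,s_k)\le\lambda}f_{ijk}^2 .$$
This measures the brackets among approximate generators, excluding triples of exact ones.

For a finite convex function on a Euclidean space, the inclusion $\dot u\in-\partial\mathcal N(u)$ has a unique absolutely continuous solution from each initial point. The distance between any two solutions is nonincreasing [17]. Let $u_t$ be the solution with $u_0=v$.

**Proposition 4.1 (Bracket dissipation).** We have $\|u_t\|\le1$, $\|u_t-v\|\le\pi Kp^8t$, and $\ell_{u_t}\le\ell_v$. Moreover,
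$$\int_0^\infty\mathcal C(u_t)\,dt\le48K\lambda .$$

*Proof.* The adjoint of $u\mapsto A_u$ is $\mathcal A^*(W)=-\sum_aE_aW(E_a)$. Every subgradient of $\mathcal N$ has the form $\mathcal A^*(W)$ with $\|W\|_{\mathrm{op}}\le1$, which bounds the speed. The constant path $0$ and the paths $gu_t$ are also solutions. Hence $\|u_t\|$ and $\ell_{u_t}(g)$ are nonincreasing.

In particular, $\mathfrak k=\ker A_{u_t}$ increases with $t$ and changes at most $K$ times. Consider an open interval on which it is constant. Put $e_j=X_ju/s_j$ for $s_j>0$. Let $W$ be the polar part of $A_u$, so that $WX_j=e_j$ and $W\mathfrak k=0$.

Every subgradient is $\mathcal A^*(W)+\mathcal A^*(W')$, with $W'$ supported on $\mathfrak k$. The first term is annihilated by $\mathfrak k$. The second lies in $\mathfrak kV$, the orthogonal complement of the vectors annihilated by $\mathfrak k$. Since $\mathfrak k\dot u=0$, we get $\dot u=-\mathcal A^*(W)$.

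For $s_i>0$, define the decay rate $\rho_i=-\langle X_i\dot u,e_i\rangle$. Write $X=X_i$ and $J=XW-W\mathrm{ad}_X$. Equivariance gives
$$X\mathcal A^*(W)=\mathcal A^*(J),\qquad A_{Xu}=XA_u-A_u\mathrm{ad}_X=JM_u^{1/2}+W[\mathrm{ad}_X,M_u^{1/2}].$$
The last commutator is symmetric. Also $W^{\mathsf T}J$ equals $P_{\mathfrak k}\mathrm{ad}_X$ plus a skew-symmetric operator, and $P_{\mathfrak k}M_u^{1/2}=0$. Thus
$$s_i\rho_i=\langle J,A_{Xu}\rangle=\sum_js_j\Bigl(\|JX_j\|^2+|P_{\mathfrak k}[X_i,X_j]|^2\Bigr).\tag{1}$$

The tensor $\Gamma_{ijk}=\langle X_iX_ju,X_ku\rangle$ is antisymmetric in $j,k$ and satisfies $\Gamma_{ijk}-\Gamma_{jik}=f_{ijk}s_k^2$. As in Koszul's formula, these conditions determine it:
$$\Gamma_{ijk}=\tfrac12f_{ijk}(s_j^2+s_k^2-s_i^2).$$
For $s_j,s_k>0$, it follows that
$$\langle JX_j,e_k\rangle=\frac{\Gamma_{ijk}}{s_js_k}-f_{ijk}=f_{ijk}\,\frac{(s_j-s_k)^2-s_i^2}{2s_js_k}.$$

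Suppose that $s_i\ge s_j\ge s_k$. There are three cases.

- If $s_k>0$, then $s_i^2-(s_j-s_k)^2=(s_i-s_j+s_k)(s_i+s_j-s_k)\ge s_ks_i$. The pair $(j,k)$ contributes at least $f_{ijk}^2s_i/(4s_j)\ge f_{ijk}^2/4$ to $\rho_i$.
- If $s_j>s_k=0$, then $\mathrm{ad}_{X_k}$ commutes with $M_u$. So $f_{ijk}\ne0$ forces $s_i=s_j$, and the second term of (1) contributes $f_{ijk}^2$.
- If $s_j=s_k=0$, then $f_{ijk}=0$, because $\mathfrak k$ is a subalgebra.

Every $\rho_i$ is nonnegative by (1). Sorting each triple gives $\mathcal C(u)\le24\sum_{0<s_i\le\lambda}\rho_i$.

Choose a smooth nondecreasing $\varphi:[0,\infty)\to[0,2\lambda]$ with $\varphi(s)=s$ for $s\le\lambda$. The function $\operatorname{Tr}\varphi(M_{u_t}^{1/2})$ is continuous and takes values in $[0,2K\lambda]$. On each of our intervals, its derivative is $-\sum_{s_i>0}\varphi'(s_i)\rho_i\le-\mathcal C(u_t)/24$. Integration completes the proof. ∎

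### 4.2 Simulation and extraction

**Lemma 4.2 (Simulation by a random walk).** For $t\le1$, we can construct in polynomial time an averaged vector within $O_*(\lambda^{16})$ of $u_t$.

*Proof.* Put $\kappa=\lambda^{32}$, $h=\kappa^3$, and $y_0=v$. Given $y_k$, estimate $M=M_{y_k}$ by a symmetric $\widehat M$ with operator-norm error at most $\kappa^2$. Set $B=(\widehat M+2\kappa^2)^{-1/2}$, so that $M+\kappa^2\preceq B^{-2}\preceq M+3\kappa^2$.

The operator $W=A_{y_k}B$ is a contraction, and
$$\langle W,A_{y_k}\rangle=\operatorname{Tr}BM\ge\operatorname{Tr}B^{-1}-3K\kappa\ge\mathcal N(y_k)-3K\kappa.$$
Hence $\xi_k=\mathcal A^*(W)$ satisfies $\mathcal N(y)\ge\mathcal N(y_k)+\langle\xi_k,y-y_k\rangle-3K\kappa$ for all $y$.

Let $X=\sqrt{2h}\,B^{1/2}\sum_a\pm E_a$, with independent uniform signs, and put $y_{k+1}=\mathbb E\,e^Xy_k$. This is again an averaged vector. Odd moments vanish, so $y_{k+1}=y_k-h\xi_k+O_*(h\kappa)$.

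Adding the subgradient inequalities at $y_k$ and $u_t$ gives $\langle y_k-u_t,\xi_k+\dot u_t\rangle\ge-3K\kappa$. The linear interpolation $y(t)$ therefore satisfies $\frac d{dt}\|y(t)-u_t\|^2\le O_*(\kappa)$ almost everywhere. Integrate, and round $t$ to a multiple of $h$. ∎

**Proposition 4.3 (Semisimple stage).** Except with probability $1/(2p)$, we can compute a connected semisimple $S\le G$ and an averaged vector $\widehat u$ with the following properties. There is an $S$-fixed vector $u$ with $\|u\|\le1$, $\|u-v\|\le\varepsilon/4$, and $\|u-\widehat u\|\lesssim\lambda^{14}$. Let $C$ be the identity component of the centralizer of $S$ in $G$. Call a closed connected $H\le C$ *admissible* if $\ell_u(H)\le\lambda^{13}$. Then:

(i) Every connected $H\le G$ with $\ell_v(H)\le\delta$ is conjugate, by an element of size $\lesssim\lambda^{14}$, into $SH'$ for some admissible $H'$.

(ii) Every admissible $H$ is a torus. If $\mathfrak c^H$ is its centralizer in $\mathfrak c$, then $\|Y\Pi_Hu\|\gtrsim\lambda|Y|$ for all $Y\in\mathfrak c$ orthogonal to $\mathfrak c^H$.

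*Proof.* Choose $t$ uniformly in $[0,p^{-12}]$, and put $u=u_t$. Then $\|u-v\|\le\varepsilon/8$. By Proposition 4.1 and Markov's inequality, $\beta:=\mathcal C(u)^{1/2}\lesssim\lambda^{1/2}$ except with probability $1/(2p)$. Let $\mathfrak k=\ker A_u$ and $\mathfrak s=[\mathfrak k,\mathfrak k]$. Obtain $\widehat u$ from Lemma 4.2.

*Finding $\mathfrak s$.* Let $\mathfrak e$ be the span of the $X_i$ with $s_i\le\lambda$. Its subspace $\mathfrak e\cap\mathfrak k^\perp$ is $\mathfrak s$-invariant. The Casimir operator of $\mathfrak s$ on it is at most $\beta^2$, so $\mathfrak s$ acts trivially there by Lemma 3.2. Thus $\mathfrak e=\mathfrak s\oplus(\mathfrak e\cap\mathfrak c)$. The form $f$ has no components mixing these two summands, and its restriction to $\mathfrak e\cap\mathfrak c$ has norm at most $\beta$.

For a symmetric operator $M$, put $P=(1-M/\lambda^2)_+$. Regard $f(P\cdot,P\cdot,P\cdot)$ as a linear map $\mathfrak g\to\mathfrak g\otimes\mathfrak g$. Let $\Theta(M)$ project onto its right singular vectors with singular value at least $N^{-3/2}/4$. The map $\Theta$ is $G$-equivariant.

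For $M=M_u$, the singular values are at least $N^{-3/2}/2$ on $\mathfrak s$ and at most $\beta$ on $\mathfrak s^\perp$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm, and spectral projectors are stable across a gap. Hence
$$\|\Theta(M)-P_{\mathfrak s}\|\lesssim\lambda^{-2}\|M-M_u\|.\tag{2}$$
Applying $\Theta$ to an estimate of $M_{\widehat u}$ gives $P_{\mathfrak s}$ with error $\lesssim\lambda^{14}$.

*Property (i).* Replace $H$ by its closure. Since $\ell_u(H)\le\delta$, equivariance and (2) show that $H$ moves $P_{\mathfrak s}$ by $O_*(\delta/\lambda^2)$. The stabilizer algebra of $P_{\mathfrak s}$ is $\mathfrak s\oplus\mathfrak c$. For $Y$ orthogonal to it, $[Y,\mathfrak s]\perp\mathfrak s$, and Lemma 3.2 gives $\|[\mathrm{ad}_Y,P_{\mathfrak s}]\|\gtrsim|Y|$.

Lemma 3.3 therefore conjugates $H$, by an element of size $\lesssim\delta/\lambda^2$, to a group $H_0\le SC$. Let $H'$ be the identity component of $H_0S\cap C$. Then $H_0S=SH'$. Since $S$ fixes $u$, we have $\ell_u(H')\le\ell_u(H_0)\lesssim\delta/\lambda^2$, so $H'$ is admissible.

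*Property (ii).* Put $u^\circ=\Pi_Hu$. The quadratic form $\|Yu^\circ\|^2$ on $\mathfrak c\cap(\mathfrak c^H)^\perp$ is $H$-invariant. If this space is nonzero, let $\gamma^2$ be the least eigenvalue. Its eigenspace is an $H$-module without fixed vectors, so it contains a pair $X,Y$ as in Lemma 3.2.

Each of $X$, $Y$, and $[X,Y]$ maps $u$ to a vector of norm $\lesssim\gamma+\lambda^{13}$. Since $M_u$ preserves $\mathfrak c$, each is within $O_*(\gamma/\lambda+\lambda^{12})$ of $\mathfrak e\cap\mathfrak c$. Consequently
$$N^{-3}\le f(X,Y,[X,Y])\lesssim\beta+\gamma/\lambda+\lambda^{12},$$
which gives $\gamma\gtrsim\lambda$. The subspace $[\mathfrak h,\mathfrak h]$ annihilates $u^\circ$ and is orthogonal to $\mathfrak c^H$, so it vanishes.

Finally, Lemma 3.4 computes $\mathrm{Ad}_a\mathfrak s$ with $d(a)\lesssim\lambda^{14}$. Replace $u$ by $au$ and conjugate $S$ and $C$ by $a$. All the stated properties persist. ∎

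## 5. Torus discovery through a chain of centralizers

Throughout this section $\ell=\ell_u$, which we can estimate with error $\lesssim\lambda^{14}$. Distances are measured in the bi-invariant metric of $C$, which dominates that of $G$.

### 5.1 Search, commutation, and integer generators

The first lemma finds exponentially long directions along which a function barely changes.

**Lemma 5.1 (Gaussian search).** Let $R\ge2$ with $\log R\lesssim1$. There is $\eta\in(0,1)$ with $\eta\gtrsim1$ and the following property. Let $k\le K$, and let $F:\mathbb R^k\to[0,1]$ be a Borel function with $F(X)\le R|X|$ that can be evaluated with error $\lesssim\lambda$. In polynomial time we can find $B\succ0$ such that

(i) $\mathbb EF(X)\le10^{-3}$ for a centered Gaussian $X$ with covariance $B$;

(ii) $B\succeq ZZ^{\mathsf T}$ whenever $|Z|\le R$ and $F(X+tZ)\le F(X)+\eta$ for all $X$ and all $|t|\le1$.

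*Proof.* Let $\alpha$ be chosen below, and put $\eta=\alpha^2/100$. For a standard Gaussian $\xi$, define
$$\widetilde F(X)=\min\{1,F(X)+\eta|X|/R\},\qquad \Phi(B)=\mathbb E\widetilde F(B^{1/2}\xi),$$
$$\Delta=\tfrac12\mathbb E\bigl[(\xi\xi^{\mathsf T}-I)\widetilde F(B^{1/2}\xi)\bigr].$$
For a unit vector $e$ and $s\ge0$, put $B_s=B+sB^{1/2}ee^{\mathsf T}B^{1/2}$. The second derivative of a one-dimensional Gaussian density with respect to its variance $1+s$ has $L^1$ norm at most $\sqrt{24}/4$. Hence
$$|\Phi(B_s)-\Phi(B)-s\,e^{\mathsf T}\Delta e|\le s^2.\tag{3}$$

Start from $B=\sigma^2I$ with $\sigma=1/(10^4KR)$, so that $\Phi\le1/5000$. Estimate $\Delta$ to within $\alpha/2$ in operator norm. If the estimate has an eigenvalue at most $\alpha$, with eigenvector $e$, replace $B$ by $B_\alpha$ and repeat. Otherwise stop.

Each update increases $\Phi$ by at most $3\alpha^2$ and increases $\log\det B$ by at least $\alpha/2$. As long as $\Phi\le1/10$, the added penalty forces $\|B\|_{\mathrm{op}}\le R^2/\eta^2$. This allows at most $(4K/\alpha)\log(R/(\eta\sigma))$ updates, which increase $\Phi$ by at most $12K\alpha\log(R/(\eta\sigma))$ in total. Choose $\alpha\gtrsim1$ so that this is below $1/2000$. The procedure then stops in polynomial time, with $\Phi\le10^{-3}$ and $\Delta\succeq\alpha/2$.

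Suppose that $Z$ is as in (ii) and $|B^{-1/2}Z|>1$. Take $e$ parallel to $B^{-1/2}Z$ and $s=\alpha/4$. Then $B_s=B+t^2ZZ^{\mathsf T}$ with $t<1$. Each shift by at most one multiple of $Z$ increases $\widetilde F$ by at most $2\eta$. Therefore $\Phi(B_s)-\Phi(B)\le2\eta\,\mathbb E\lceil|\xi_1|\rceil\le4\eta$. But (3) bounds this difference below by $\alpha^2/16>4\eta$, a contradiction. ∎

The next lemma depends only on the accuracy of the endpoint, however long the path is.

**Lemma 5.2 (Paths of approximate symmetries).** Suppose that $g\in C$ is joined to the identity by a path in $C$ on which $\ell\lesssim\lambda^7$, and that $\ell(g)\lesssim\lambda^{13}$. Then $g$ is within $O_*(\lambda^{12})$ of the centralizer of every admissible $H$.

*Proof.* Put $u^\circ=\Pi_Hu$. Let $g'$ lie on the path, at distance $\sigma$ from the centralizer of $H$ in $C$. Write $g'=e^Yz$, where $z$ centralizes $H$, $Y\perp\mathfrak c^H$, and $|Y|=\sigma$.

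The vector $zu^\circ$ is $H$-fixed, and $\Pi_H(Yzu^\circ)=0$. Thus
$$(1-\Pi_H)(g'u^\circ-u^\circ)=Yzu^\circ+O_*(\sigma^2).$$
Also $\|zu^\circ-u^\circ\|\le\ell_{u^\circ}(g')+O_*(\sigma)$. Proposition 4.3(ii) now shows that, if $\sigma\le\lambda^2$, then $\lambda\sigma\lesssim\ell_{u^\circ}(g')+\sigma^2$, and so
$$\sigma\lesssim(\ell(g')+\lambda^{13})/\lambda .$$
Along the path this bound is $\lesssim\lambda^6$. By continuity, $\sigma$ never reaches $\lambda^2$. Apply the bound at the endpoint. ∎

**Lemma 5.3 (Integer generators).** There is a computable $R_0\ge\lambda^{-14}$, with $\log R_0\lesssim1$, for which the following holds. Let $\mathfrak t_G\subset\mathbb R^N$ be the diagonalized Lie algebra of a maximal torus of $G$. Let $\mathfrak p\subset\mathfrak t_G$ consist of the elements commuting with a given set of matrices.

(i) The subspace $\mathfrak p$ is cut out by integer vectors of length at most $R_0$. Every weight of $V$ is the restriction of an integer vector of length at most $R_0$.

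(ii) For every torus $H$ with $\mathfrak h\subset\mathfrak p$, there is a torus $H^+\ge H$ with $V^{H^+}=V^H$ and $\mathfrak h^+\subset\mathfrak p$. The algebra $\mathfrak h^+$ is spanned by integer vectors of length at most $R_0$.

*Proof.* Commutation with a matrix imposes only equations $x_j=x_k$. We use the fact that a solvable integer linear system has a solution, and a basis of integer homogeneous solutions, of polynomial bit length [18, Chapter 5].

The lattice $\mathfrak t_G\cap\mathbb Z^N$ thus has a basis of bit length $\lesssim1$, and it is a direct summand of $\mathbb Z^N$. A weight is integral on this lattice and has norm $\lesssim1$. It therefore extends to an integer vector of bit length $\lesssim1$.

For (ii), let $\mathfrak h^+$ be the common kernel in $\mathfrak p$ of the weights of $V$ that vanish on $\mathfrak h$. Apply the same bit-length bound. ∎

Fix $R=2^{N+1}R_0$, and let $\eta$ be given by Lemma 5.1.

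### 5.2 The centralizer chain

We successively restrict to subgroups that almost contain every admissible torus. A misalignment from one round changes discrepancies at first order. Used directly, it would be amplified in every later round. We therefore discount small corrections by defining
$$\ell^*(g)=\min_{Y\in\mathfrak c}\bigl(\ell(e^Yg)+\lambda^6|Y|\bigr).$$
Since the metric is bi-invariant, $\ell^*$ is subadditive and invariant under inversion. It satisfies
$$\ell^*(g)\le\lambda^6d(g),\qquad \ell^*\le\ell\lesssim\lambda^{-6}\ell^*.\tag{4}$$

Put $\theta=10\lambda^{13}/\eta$. To evaluate $\min(\ell^*(g),2\theta)$, it suffices to consider $|Y|\le2\theta/\lambda^6\lesssim\lambda^7$. On this ball,
$$\ell(e^Yg)=\|gu-u+Yu\|+O_*(\lambda^{14}).$$
The right side is convex in $Y$ up to the error, and it is determined by a Gram matrix that we can estimate. A convex program therefore gives the truncated value with error $\lesssim\lambda^{14}$. When $\ell^*(g)\le2\theta$, it also gives a minimizer to this accuracy.

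**Proposition 5.4 (Centralizer chain).** In polynomial time we can compute a closed connected $L\le C$ containing a maximal torus of $C$, with the following property. For every admissible $H$, there is $a\in C$ with $d(a)\le\lambda^7$ such that $aHa^{-1}$ is central in $L$.

*Proof.* Begin with $L=C$. After $j$ rounds, $L$ will be closed and connected, will contain a maximal torus of $C$, and will have a center of dimension at least $j$. In particular $j\le N$. We maintain the invariant that every admissible $H$ satisfies
$$H_a:=aHa^{-1}\le L\quad\text{for some }a\in C\text{ with }d(a)\le j\lambda^7/N.\tag{5}$$
Write $X_{\mathrm s}$ for the projection of $X\in\mathfrak c$ onto $[\mathfrak l,\mathfrak l]$.

*Step 1: search.* Apply Lemma 5.1 on $\mathfrak l$ to
$$F(X)=\min\Bigl\{1,\ \frac1\theta\int_0^1\min\bigl(\ell^*(e^{tX}),\theta\bigr)\,dt+\frac{|X_{\mathrm s}|}{\lambda^4}\Bigr\}.$$
Let $X$ be Gaussian with the resulting covariance $B$. If $X_{\mathrm s}$ has variance less than $(\eta\lambda^4/2)^2$ in every direction, stop and output $L$.

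We check that stopping is correct. Suppose some $H_a$ is not central. Choose a maximal torus of $L$ containing it. This torus is maximal in $C$, so its Lie algebra is $\mathfrak p=\mathfrak t_G\cap\mathfrak c$ for a suitable $\mathfrak t_G$. Enlarge $H_a$ to $H_a^+$ by Lemma 5.3. The group $a^{-1}H_a^+a$ fixes $\Pi_Hu$, so (4) gives
$$\ell^*(H_a^+)\le2\lambda^{13}+2\lambda^6d(a)\le4\lambda^{13}.$$

Some integer generator $Z_0$ of $H_a^+$ is not central in $\mathfrak l$. The eigenvalues of $\mathrm{ad}_{Z_0}$ lie in $i\mathbb Z$, so $|(Z_0)_{\mathrm s}|\ge1/2$. Rescaling gives $Z\in\mathfrak h_a^+$ with $|Z_{\mathrm s}|=\eta\lambda^4/2$ and $|Z|\le R$.

Suppose $F(X)<1$, so that $|X_{\mathrm s}|<\lambda^4$. Central parts factor out of exponentials, and hence for $|t|,|t'|\le1$,
$$e^{t(X+t'Z)}=e^{tX}e^{tt'Z}e^{O(\lambda^8)}.$$
The last factor has $\ell^*\le\lambda^{13}$. It follows that $F(X+t'Z)\le F(X)+5\lambda^{13}/\theta+\eta/2=F(X)+\eta$. This inequality is trivial when $F(X)=1$. Lemma 5.1 gives $B\succeq ZZ^{\mathsf T}$, so the algorithm would not have stopped.

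*Step 2: an accurate group element.* If we have not stopped, a Gaussian sample has $F(X)\le1/40$ and $|X_{\mathrm s}|\ge\eta\lambda^4/20$ with probability at least $1/2$. By sampling and testing, find $X$ with
$$F(X)\le1/20,\qquad \eta\lambda^4/20\le|X_{\mathrm s}|\le\lambda^4 .$$

Then $\ell^*(e^{tX})<\theta$ for all $t\in[0,1]$ outside a set of measure $1/20$. Every $t\in[0,1]$ is a sum or difference of two such good times. Hence $\ell^*(e^{tX})\le2\theta$ on all of $[0,1]$, and (4) gives $\ell(e^{tX})\lesssim\lambda^7$.

The convex program supplies $Y\in\mathfrak c$ with $|Y|\lesssim\lambda^7$ such that $g=e^Ye^X$ has $\ell(g)\lesssim\lambda^{13}$. Apply Lemma 5.2 to the path $e^{tX}$ followed by $e^{tY}e^X$. It shows that $g$ commutes with every admissible $H$ up to distance $O_*(\lambda^{12})$.

*Step 3: projection into $L$.* Define
$$X'=\log(e^{Y_{\mathrm s}}e^{X_{\mathrm s}})\in[\mathfrak l,\mathfrak l].$$
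Then $|X'-X_{\mathrm s}|\lesssim\lambda^7$, so $\lambda^4\lesssim|X'|\le2\lambda^4$. Also $e^{P_{\mathfrak l}Y}e^X=ze^{X'}$ with $z$ central in $L$. The element $X'$ does not depend on $H$.

Fix an admissible $H$. Replace $a$ in (5) by a shortest element of $La$, so that $a=e^W$ with $W\perp\mathfrak l$ and $|W|\le\lambda^7$. Up to distance $O_*(\lambda^{14})$,
$$aga^{-1}=e^Uze^{X'},\qquad U=W-\mathrm{Ad}_{e^X}W+Y-P_{\mathfrak l}Y .$$
Here $U\perp\mathfrak l$ and $|U|\lesssim\lambda^7$.

Each $h\in H_a$ lies in $L$ and commutes with $aga^{-1}$ up to $O_*(\lambda^{12})$. Comparing the two sides gives
$$\log\bigl(e^{\mathrm{Ad}_hX'}e^{-X'}\bigr)=U-\mathrm{Ad}_hU+O_*(\lambda^{12}).$$
The left side lies in $\mathfrak l$, while $U-\mathrm{Ad}_hU$ is orthogonal to $\mathfrak l$. Therefore
$$|\mathrm{Ad}_hX'-X'|\lesssim\lambda^{12}\qquad(h\in H_a).\tag{6}$$
The previous misalignment $W$ has entered this bound only at second order.

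*Step 4: a smaller centralizer.* The Hermitian matrix $-iX'$ is traceless. Its largest gap between consecutive eigenvalues is therefore $\gtrsim\lambda^4$. Let $Q$ be its spectral projector above that gap, and put $X_0=P_{\mathfrak l}(iQ)$, with the projection taken from $\mathfrak u(N)$. By (6),
$$|\mathrm{Ad}_hX_0-X_0|\lesssim\lambda^8\qquad(h\in H_a).$$
Moreover $\langle X_0,X'\rangle=\operatorname{Tr}(-iX'Q)>0$, so $X_0$ is not central in $\mathfrak l$.

Choose a maximal torus of $L$ whose Lie algebra contains $X'$. It commutes with $Q$, so its Lie algebra also contains $X_0$. Each coroot $\alpha^\vee$ is a matrix with eigenvalues in $i\mathbb Z$ that commutes with $Q$. Thus
$$\alpha(X_0)=\tfrac12|\alpha|^2\langle\alpha^\vee,iQ\rangle\in\tfrac12|\alpha|^2\mathbb Z .$$
By Lemma 3.2, every nonzero singular value of $\mathrm{ad}_{X_0}$ on $\mathfrak l$ is at least $N^{-3}/2$.

Lemma 3.3 now conjugates $H_a$ into the centralizer $L'$ of $X_0$ in $L$. The conjugating element has size $\lesssim\lambda^8$, and hence at most $\lambda^7/N$. The group $L'$ is connected, contains a maximal torus, and has a center of larger dimension. Replacing $L$ by $L'$ establishes (5) for the next round. There are at most $N$ rounds. ∎

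### 5.3 Recovering the charges

*Proof of Theorem 2.1.* Run Propositions 4.3 and 5.4. Let $\mathfrak z$ be the center of $\mathfrak l$, diagonalized as a subspace of $\mathbb R^N$.

Since $\mathfrak l$ contains a maximal abelian subalgebra of $\mathfrak c$, the space $\mathfrak z$ consists of the elements of a suitable $\mathfrak t_G$ that commute with $\mathfrak s$ and $\mathfrak l$. So Lemma 5.3 applies with $\mathfrak p=\mathfrak z$. Its conclusions hold in any basis diagonalizing $\mathfrak z$, because changing that basis only permutes the coordinates on $\mathfrak z$.

For admissible $H$, let $H_a^+$ be the enlargement of $H_a$ inside $\exp\mathfrak z$. It fixes $a\Pi_Hu$, so $\ell(H_a^+)\lesssim\lambda^7$. Apply Lemma 5.1 on $\mathfrak z$ to $F(X)=\min\{1,\ell(e^X)/\lambda^6\}$. Shifts along $\mathfrak h_a^+$ change $F$ by $O_*(\lambda)\le\eta$. Hence every integer generator $Z_0$ supplied by Lemma 5.3 satisfies
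$$B\succeq4^{N+1}Z_0Z_0^{\mathsf T}.\tag{7}$$

Decompose $u=\sum_\chi u_\chi$ into weight vectors for $\mathfrak z$ in the complexification of $V$. For the Gaussian $X$, the event $\mathcal G=\{\ell(e^X)<\lambda^6\}$ has probability at least $0.999$. If $\chi^{\mathsf T}B\chi\ge1$, then
$$\mathbb E\bigl[\mathbf 1_{\mathcal G}|e^{i\chi\cdot X}-1|^2\bigr]\ge2-2e^{-1/2}-0.004>\tfrac12 .$$
Since $\ell(e^X)^2=\sum_\chi\|u_\chi\|^2|e^{i\chi\cdot X}-1|^2$, we obtain
$$\sum_{\chi^{\mathsf T}B\chi\ge1}\|u_\chi\|^2\le2\lambda^{12}.\tag{8}$$

On $\mathbb Z^N$, take a rational quadratic form $q$ lying between $\chi^{\mathsf T}B\chi+|\chi|^2/R_0^2$ and twice this form. The LLL algorithm [19] finds in polynomial time a basis $\chi_1,\dots,\chi_N$ whose Gram–Schmidt vectors satisfy $q(\chi_j)\le2^{k-1}q(\chi_k^*)$ for $j\le k$. Let $m$ be the largest index with $q(\chi_m^*)\le4$, or zero if there is none. Then:

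- every lattice vector with $q\le4$ lies in the span of $\chi_1,\dots,\chi_m$;
- $q(\chi_j)\le2^{N+1}$ for $j\le m$.

Let $\mathfrak t_0$ be the common kernel of $\chi_1,\dots,\chi_m$. It is the Lie algebra of a closed torus $T_0$. The equations defining $\mathfrak z$ have $q\le2$, so $\mathfrak t_0\subset\mathfrak z$. Output $\widehat H=ST_0$.

Every weight with $\chi^{\mathsf T}B\chi<1$ has an integer lift with $q\le4$, so it vanishes on $\mathfrak t_0$. By (8), $\|u-\Pi_{T_0}u\|\le2\lambda^6$. Since $S$ fixes $u$,
$$\ell_v(\widehat H)\le2\|u-v\|+4\lambda^6\le3\varepsilon/4 .$$
This proves (a).

By (7), $(\chi_j\cdot Z_0)^2\le2^{-N-1}$ for $j\le m$. The pairing is an integer, so it is zero. Thus $H_a\le T_0$ for every admissible $H$. The conjugating element $a$ commutes with $S$, so Proposition 4.3(i) gives (b), with total conjugation $\lesssim\lambda^7$. The failure probability is at most $1/p\le\varepsilon$.

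It remains to account for precision. The algebra $\mathfrak s$ is the limit of the quadratically convergent iteration in Lemma 3.4. The algebra $\mathfrak c$, each $\mathfrak l$, and each center are kernels of operators whose nonzero singular values are $\gtrsim1$. Each $Q$ is cut at a gap $\gtrsim\lambda^4$. We regard a stored approximation of $X'$ as specifying its projection onto the exact $[\mathfrak l,\mathfrak l]$.

Rounding errors in these exact objects therefore grow by a polynomial factor in each of at most $N$ rounds. Distinct coordinate functions on $\mathfrak z$ differ by at least $1/R_0$ in norm, and all matrices $B$ have eigenvalues between $2^{-p^{O(1)}}$ and $2^{p^{O(1)}}$. Polynomially many bits thus suffice, and the same exact output can later be evaluated to any higher precision. ∎

## 6. State-level, observable-level, and task-level discovery

Theorem 2.1 applies as soon as a discrepancy can be estimated. In the corollaries, $\delta$ is a fixed power of the inverse-polynomial accuracy parameter, as in the theorem. The measurement errors add at most $\varepsilon$ to the failure probability.

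**Corollary 6.1 (State level).** Let $g\mapsto U_g$ be a unitary or projective representation with $\|dU(X)\|_{\mathrm{op}}\le\Lambda|X|$, whose operators can be applied in polynomial time. Polynomial time and $\mathrm{poly}(N\Lambda b/\varepsilon)$ copies of an unknown state $\rho$ suffice to find a closed connected $\widehat H$ with
$$\|U_h\rho U_h^\dagger-\rho\|_{\mathrm{HS}}\le\varepsilon\quad\text{for all }h\in\widehat H.$$
This group contains an $\varepsilon$-near conjugate of every connected group that fixes $\rho$ to within $\delta$.

If $\rho$ is a pure $n$-qubit state and $G=U(2)^n$, single-qubit measurements on $\mathrm{poly}(n/\varepsilon)$ separate copies suffice.

*Proof.* Take $v=\rho$ with the Hilbert–Schmidt norm. The Lipschitz constant is at most $2\Lambda$, and
$$\ell_v(g)^2=2\operatorname{Tr}\rho^2-2\operatorname{Tr}(\rho U_g\rho U_g^\dagger)$$
is estimated by swap tests.

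For $\rho=|\psi\rangle\langle\psi|$, this equals $2-2|\langle\psi|U_g|\psi\rangle|^2$. If $U_g=g_1\otimes\dots\otimes g_n$, measure qubit $j$ in an eigenbasis of $g_j$. The product of the observed eigenvalues has modulus one and mean $\langle\psi|U_g|\psi\rangle$. Here $N=2n$, $b=1$, and $\Lambda\le\sqrt n$. ∎

For pure states this is a fidelity guarantee on the whole many-body state. It also covers fermionic Gaussian symmetries, with $G=SO(2n)$. For highly mixed states the Hilbert–Schmidt norm is weak, but thermal states admit a trace-norm guarantee from local probes.

**Corollary 6.2 (Local probes and thermal states).** Fix $r$, and let $G\le U(2)^n$ act on-site. Let $v$ list the expectations in $\rho$ of the $m$ Pauli strings of weight at most $r$, divided by $\sqrt m$. Theorem 2.1 can be run for $v$ from one polynomial-size collection of random single-qubit Pauli measurements.

Suppose further that $\rho\propto e^{-\beta\mathsf H}$, where $\mathsf H$ is an unknown combination of these strings whose coefficient vector has Euclidean norm at most $J$. Then in time polynomial in $n,b,\beta J,1/\varepsilon$ we can find $\widehat H$ with
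$$\|U_h\rho U_h^\dagger-\rho\|_1\le\varepsilon\quad\text{for all }h\in\widehat H.$$
This group contains an $\varepsilon$-near conjugate of the connected symmetry group of $\rho$ in $G$.

*Proof.* The probe span is $G$-invariant, so $G$ acts orthogonally on $v$, with Lipschitz constant at most $2\sqrt n$. Classical shadows [20] estimate $v$ to any inverse-polynomial accuracy. This one estimate answers all oracle queries.

Put $\rho_g=U_g\rho U_g^\dagger$. The states $\rho_g$ and $\rho$ have equal entropy, so Pinsker's inequality gives
$$\tfrac12\|\rho_g-\rho\|_1^2\le D(\rho_g\|\rho)=\beta\operatorname{Tr}\mathsf H(\rho_g-\rho)\le\beta J\sqrt m\,\ell_v(g).$$
Run the algorithm with tolerance $\varepsilon^2/(1+2\beta J\sqrt m)$. Every symmetry of $\rho$ fixes $v$, so part (b) applies. ∎

At the task level, take $v$ to be the classical–quantum mean state of [1] and apply Corollary 6.1 to the joint input–label action. Alternatively, let $k$ be a $G$-invariant kernel bounded by one, and take $v$ to be the mean embedding of the joint law. Then $\ell_v(g)$ is the maximum mean discrepancy. Its square has the bounded unbiased estimator $2k(z,z')-2k(z,gz')$ from two independent examples. Theorem 2.1 applies whenever this discrepancy is Lipschitz.

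In every case, (b) implies that the commutant of $\widehat H$ has dimension at most that of the true connected symmetry group. The discovered constraint is therefore at least as good as the unknown one in the capacity bound of [1, Section 5].

## 7. Worked examples: small gaps and discrete symmetries

### 7.1 Exponentially small gaps and large charges

Let $U(1)^n$ act on basis states $|0\rangle,\dots,|n\rangle$ by the phases $e^{i\chi_j(x)}$, where
$$\chi_0=0,\qquad\chi_1=x_1,\qquad\chi_j=x_j-2x_{j-1}\quad(2\le j\le n).$$
Let $\rho$ be the projector onto their uniform superposition. The generator $x=(1,2,\dots,2^{n-1})$ changes only the phase of $|1\rangle$. Hence $M_\rho$ has a nonzero eigenvalue $O(4^{-n})$, and the gap-based guarantee of [1] requires exponentially many samples.

However, every nontrivial connected subgroup reverses the sign of some entry $\langle0|\rho|j\rangle$. It therefore moves $\rho$ by at least $2/(n+1)$. With $\varepsilon=1/(n+1)$, our algorithm correctly returns the trivial group.

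Now omit $|1\rangle$ from the superposition. The circle generated by $x$ becomes the connected stabilizer. Almost every perturbation of $x$, however small, generates a dense subgroup of $U(1)^n$. Corollary 2.2 recovers the circle exactly in polynomial time, including the charges $1,2,\dots,2^{n-1}$.

### 7.2 Connectedness is necessary

Let $U(1)^n$ act on $n$ qubits by $U_x=e^{i\sum_jx_jZ_j}$. For nonzero $s\in\{0,1\}^n$, put
$$|\psi_s\rangle=\tfrac1{\sqrt2}(1+Z^s)|+\rangle^{\otimes n}.$$
The operator $Z^s$ fixes this state. Every other nonidentity $Z^{s'}$ maps it to an orthogonal state.

**Proposition 7.1 (Lower bound for discrete symmetry).** Any algorithm that identifies $s$ with probability at least $2/3$ from every $\delta$-oracle for $|\psi_s\rangle\langle\psi_s|$ needs $\Omega(\delta^22^n)$ queries, for $n\ge2$.

*Proof.* Put $a_s(x)=\langle+|^{\otimes n}Z^sU_x|+\rangle^{\otimes n}$. Then $\sum_s|a_s(x)|^2=1$ and $\langle\psi_s|U_x|\psi_s\rangle=a_0(x)+a_s(x)$. The answer $2-2|a_0(x)|^2$ has error at most $4|a_s(x)|$. For each query, it is therefore a valid answer for all but $16/\delta^2$ values of $s$.

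Let the oracle give this answer whenever it is valid. For uniformly random $s$, an algorithm making $Q$ queries then succeeds with probability at most $(1+16Q/\delta^2)/(2^n-1)$. ∎

This lower bound concerns discrepancy queries. Quantum Fourier sampling does solve this abelian instance [8].

## 8. Conclusion

The connected approximate symmetries of a vector are governed by one exact group, up to small conjugation and a polynomial change of tolerance. That group can be computed in polynomial time from noisy discrepancies. This solves the problem of continuous recovery with a certified finite action posed in [1], and it removes the spectral gap assumed there. The guarantee is the same for states, local probes, and labeled tasks.

The exponent $c$ in our proof is large, and we have not determined the best possible relation between $\delta$ and $\varepsilon$. For general mixed states, our guarantee is in the Hilbert–Schmidt norm only. The component group of the stabilizer is beyond the reach of discrepancy queries. It remains to be seen when the Fourier methods of [8, 9, 10] can recover it once the identity component is known.

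## References

[1] Z. Chen, *Symmetry Discovery in Quantum Learning: Observable-Level and Task-Level Inference from Finite Measurements*, arXiv:2610.00157 (2026).

[2] J. Cahill, D. G. Mixon, and H. Parshall, *Lie PCA: Density estimation for symmetric manifolds*, Appl. Comput. Harmon. Anal. 65 (2023).

[3] A. Moskalev, A. Sepliarskaia, I. Sosnovik, and A. Smeulders, *LieGG: Studying learned Lie group generators*, NeurIPS (2022).

[4] Y. Zhan, A. Elben, H.-Y. Huang, and Y. Tong, *Learning conservation laws in unknown quantum dynamics*, PRX Quantum 5 (2024).

[5] H. Ennes and R. Tinarrage, *LieDetect: Detection of representation orbits of compact Lie groups from point clouds*, arXiv:2309.03086.

[6] A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka, *Efficient Learning and Symmetry Discovery under Exact Invariances*, arXiv:2609.07031 (2026).

[7] A. Bouland, T. Giurgica-Tiron, and J. Wright, *The state hidden subgroup problem and an efficient algorithm for locating unentanglement*, STOC (2025).

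[8] M. Hinsche, J. Eisert, and J. Carrasco, *The abelian state hidden subgroup problem: Learning stabilizer groups and beyond*, arXiv:2505.15770.

[9] I. Holt and S. Subramanian, *Learning quantum symmetries*, arXiv:2609.38085 (2026).

[10] A. Epperly, G. Lee, and S. Surti, *Learning non-Abelian symmetries: from non-Pauli stabilizers to many-body dynamics*, arXiv:2612.00431 (2026).

[11] S. E. Otto, N. Zolman, J. N. Kutz, and S. L. Brunton, *A Unified Framework to Enforce, Discover, and Promote Symmetry in Machine Learning*, arXiv:2311.00212.

[12] G. Benton, M. Finzi, P. Izmailov, and A. G. Wilson, *Learning invariances in neural networks from training data*, NeurIPS (2020).

[13] D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, and J. Schmidhuber, *Natural evolution strategies*, J. Mach. Learn. Res. 15 (2014).

[14] P. Henrici, *Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices*, Numer. Math. 4 (1962).

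[15] D. Montgomery and L. Zippin, *A theorem on Lie groups*, Bull. Amer. Math. Soc. 48 (1942).

[16] R. W. Richardson, *A rigidity theorem for subalgebras of Lie and associative algebras*, Illinois J. Math. 11 (1967).

[17] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland (1973).

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[19] A. K. Lenstra, H. W. Lenstra, and L. Lovász, *Factoring polynomials with rational coefficients*, Math. Ann. 261 (1982).

[20] H.-Y. Huang, R. Kueng, and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nature Physics 16 (2020).
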